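# The Global Convergence Rate of Newton Extremum Seeking on Convex Maps, With and Without Event Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based extremum seeking inverts a Hessian estimate with a Riccati filter. Near a nondegenerate extremum, this makes the convergence rate independent of the Hessian. We determine how much of this property holds globally, for convex $C^2$ static maps with a unique minimizer and a scalar gain. With a trigger measured in the metric of the filter, the average system converges from every initial condition at a rate governed by one affine-invariant curvature ratio. Its long-run update frequency has a bound independent of the map. On convex polynomials, the rate depends only on the degree and the tuning. On convex analytic maps, convergence is exponential even if the Hessian is singular at the extremum. The dithered loop inherits these bounds up to any prescribed residual, under map-dependent smallness conditions. Conversely, on smooth maps with large condition number $\kappa$, the average system can decay at a rate of order $1/\kappa$ over arbitrarily long horizons, as gradient feedback does. This holds for every filter bandwidth: with three or more inputs in continuous time, and with two or more inputs for triggering thresholds up to $1/3$.

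**Keywords:** Newton-based extremum seeking; Event-triggered control; Riccati filter; Global convergence; Convex maps; Worst-case analysis.

## 1 Introduction

Extremum seeking optimizes an unknown map by probing its input and demodulating its output. The idea goes back to Leblanc [12], and its modern stability theory to Krstić and Wang [9]. Because the speed of gradient schemes depends on the unknown Hessian, Newton-like schemes were developed, first for one input [13] and then for several [5]. The design of [5] inverts the Hessian estimate with a Riccati filter and has a user-assignable local rate. Other Newton-like designs appear in [7,10].

Event-triggered control [19] refreshes the actuator only when an error condition is violated. It was combined with gradient-based extremum seeking in [15]. Rodrigues, Oliveira, Krstić and Tabuada [17] combined it with the Riccati filter, aiming at Hessian-independent convergence with few updates. Their analysis concerns quadratic maps and a linearized average system.

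On a nonquadratic map, however, the Hessian changes as the estimate moves, and the filter lags behind it. Linearization cannot tell whether Hessian independence survives this lag. This paper answers that question for convex maps with a unique minimizer. Let $k$ be the scalar gain, $\omega_r$ the filter bandwidth and $\sigma$ the triggering threshold, where $\sigma=0$ means continuous updates.

1. **Global rate.** The average system converges at the rate $\big(\frac{\chi}{k(1-\sigma)}+\frac1{\omega_r}\big)^{-1}$, where $\chi$ is a curvature ratio. For convex polynomials of degree $p$ one has $\chi\le 3p^4$, whatever the dimension and conditioning. For convex analytic maps $\chi$ is finite (Proposition 1 and Theorem 1).
2. **Updates.** For $\sigma>0$ and $n$ inputs, the long-run update frequency is at most $2(n+2)(k+\omega_r)/\sigma$. When $\chi$ is finite, both bounds carry over to the dithered loop, up to a prescribed residual, if its auxiliary parameters are small enough (Theorem 2).
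3. **Sharpness.** For the continuous-time average system with $n\ge3$ and large $\chi$, the rate is optimal up to an absolute constant, for all $k$ and $\omega_r$. In particular, no filter bandwidth gives Hessian independence on all smooth strongly convex maps. For $0<\sigma\le1/3$, Hessian independence already fails when $n=2$ (Theorem 3).

The closest global result known to us is due to Lai and Chen [11]. Their Fisher–Rao flow consists of the same two equations, with $k=\omega_r$ and Gaussian-smoothed derivatives. For strongly convex potentials they obtain a rate inversely proportional to an affine condition number, and they report planar logarithmic spirals showing that this is sharp. Part A of our proof of Theorem 3 is a spiral of that kind. It stops being slow when the filter is fast, so a different construction is needed there.

Our curvature ratio resembles the Frank–Wolfe curvature constant [6], and global Newton rates under Hessian stability appear in [8]. We also borrow the log-determinant potential from quasi-Newton theory [3], chain functions from oracle complexity [1], and the practice of prescribing derivatives along a chosen trajectory [4].

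**Notation.** The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Auxiliary symbols are local to the proof in which they are introduced.

## 2 Review of Multivariable Newton-based Extremum Seeking

Consider the static map $y=Q(\theta)$, with $\theta\in\mathbb R^n$.

**Assumption 1.** The map $Q\in C^2(\mathbb R^n)$ is convex and has a unique minimizer $\theta^*$.

Its sublevel sets are then compact. Write $Q^*=Q(\theta^*)$, $J=Q-Q^*$, $G=\nabla Q$ and $H=\nabla^2Q$. The Hessian may be singular.

### 2.1 Probing and Demodulation

The input is $\hat\theta(t)+S(t)$. With amplitude $a$, period $T$ and frequencies $\omega_i=2\pi\nu_i/T$, the signals of [5] are
$$
S_i=a\sin\omega_it,\quad M_i=\tfrac2a\sin\omega_it,\quad N_{ii}=-\tfrac8{a^2}\cos2\omega_it,\quad N_{ij}=\tfrac4{a^2}\sin\omega_it\,\sin\omega_jt\quad(i\ne j).
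$$

**Assumption 2.** The $\nu_i$ are integers with $0<\nu_1<\dots<\nu_n$, and the numbers $2\nu_i$ and $\nu_i\pm\nu_j$, $i>j$, are pairwise distinct.

One may take $\nu_i=4^i$. By orthogonality, every quadratic polynomial $q$ satisfies
$$
\frac1T\int_{t-T}^tM\,q(S)\,ds=\nabla q(0),\qquad \frac1T\int_{t-T}^tN\,q(S)\,ds=\nabla^2q. \tag{1}
$$

### 2.2 Continuous-Time Tuning Law

Averaging the Newton scheme of [5,17] and letting $a\to0$ gives
$$
\dot\theta=-k\Gamma G(\theta),\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma H(\theta)\Gamma. \tag{2}
$$

Two benchmarks are useful when $I\preceq H\preceq\kappa I$.

- The ideal Newton flow, with $\Gamma=H^{-1}$, satisfies $\dot G=-kG$. Hence $J(t)\le\kappa J(0)e^{-2kt}$.
- The gradient flow $\dot\theta=-(k/\kappa)G$, whose modes are no faster than $k$, guarantees only $J(t)\le J(0)e^{-2kt/\kappa}$.

## 3 Event-Triggered Newton-based Extremum Seeking in the Riccati Metric

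### 3.1 Gradient Estimate, Hessian Estimate and its Inverse

A relative trigger on the raw signal $M(t)y(t)$ can accumulate events where that signal vanishes [16]. We therefore demodulate over one period:
$$
\hat G(t)=\frac1T\int_{t-T}^tMy\,ds,\qquad \hat H(t)=2\eta I+\frac1T\int_{t-T}^tNy\,ds. \tag{3}
$$
Here $\hat\theta=\theta_0$ on $[-T,0]$, and $\eta>0$ is a small regularization. The Riccati filter and its inverse $P=\Gamma^{-1}$ obey
$$
\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\hat H\Gamma,\qquad \dot P=\omega_r(\hat H-P),\qquad P(0)=P_0\succ0. \tag{4}
$$
Thus $P$ is available without on-line inversion.

### 3.2 Event-Triggering Mechanism

**Definition 1 (Event-Triggering Condition).** Fix $\sigma\in(0,1)$ and $\beta\ge0$, and let $t_0=0$. On $[t_j,t_{j+1})$ apply
$$
\dot{\hat\theta}=-kv,\qquad v=\Gamma(t_j)\hat G(t_j). \tag{5}
$$
With $e(t)=v-\Gamma(t)\hat G(t)$, the next update occurs at
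$$
t_{j+1}=\inf\big\{t>t_j:\ \|e(t)\|_{P(t)}>\sigma\|\Gamma(t)\hat G(t)\|_{P(t)}+\beta\big\}. \tag{6}
$$
The number of updates in $(0,t]$ is denoted by $\mathcal N(t)$.

This is the rule of [17] with the Euclidean norm replaced by $\|\cdot\|_P$, and with an offset as in [16].

### 3.3 Average Closed-Loop System

**Definition 2 (Average System).** For $\sigma\in(0,1)$, the average system is (4)–(6) with $\hat G=G$, $\hat H=H$ and $\beta=0$. For $\sigma=0$ it is (2), with $v=\Gamma G$. Its state is written $(\theta,P)$.

In both cases,
$$
\|v-d\|_P\le\sigma\|d\|_P,\qquad\text{where } d:=\Gamma G. \tag{7}
$$

### 3.4 The Curvature Ratio

**Definition 3.** The curvature ratio of $Q$ at level $c>0$ is
$$
\chi_Q(c)=\sup\left\{\frac{(z-\theta^*)^\top H(x)(z-\theta^*)}{J(x)}:\ J(z)\le J(x),\ \ 0<J(x)\le c\right\}.
$$

It is invariant under affine changes of the input, and it equals $2$ for every quadratic map.

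**Proposition 1.** Let Assumption 1 hold.

(a) If $\mu I\preceq H\preceq\kappa\mu I$ with $\mu>0$, then $\chi_Q\le2\kappa$.

(b) If $Q$ is a polynomial of degree at most $p$, then $\chi_Q\le3p^4$.

(c) Suppose that $Q\in C^{p+1}$ and that $J(\theta)\ge c_0\|\theta-\theta^*\|^p$ near $\theta^*$, with $c_0>0$. Then $\chi_Q(c)$ is finite for every $c$, and at most $3p^4$ for small $c$. Every analytic $Q$ satisfies this hypothesis for some $p$.

*Proof:* Part (a) follows from $\mu\|z-\theta^*\|^2\le2J(z)$.

For (b), we use V. A. Markov's inequality [14]. A polynomial $f$ of degree at most $p$ satisfies $\max|f''|\le\frac13p^2(p^2-1)\max|f|$ on $[-1,1]$. After rescaling and subtracting a constant,
$$
|f''(0)|\le\tfrac23p^4\Big(\max_{[0,1]}f-\min_{[0,1]}f\Big). \tag{8}
$$
Let $J(z)\le J(x)$ and $f(s)=J(x+s(z-x))$. By convexity, $0\le f\le J(x)$ on $[0,1]$. Hence $\|z-x\|_{H(x)}^2\le\frac23p^4J(x)$. The same bound holds with $\theta^*$ in place of $z$. The triangle inequality gives $\chi_Q\le\frac83p^4$.

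For (c), let $J(x)\to0$, so that $\|z-x\|=O(J(x)^{1/p})$. On $[0,1]$, the function $f$ then differs from its degree-$p$ Taylor polynomial at $0$ by $O(J(x)^{1+1/p})$. Applying (8) to that polynomial gives $\chi_Q(c)\le\frac83p^4+o(1)$ as $c\to0$. Where $J(x)$ is bounded away from zero, the ratio is bounded by compactness. For analytic $Q$, the growth condition is Łojasiewicz's inequality at an isolated zero [2]. $\square$

## 4 Stability Analysis

Fix $k,\omega_r>0$, $\theta_0\ne\theta^*$ and $P_0\succ0$. Let $J_0=J(\theta_0)$ and $\mathcal K=\{J\le J_0\}$. Choose $\Lambda\ge1$ with $H\preceq\Lambda P_0$ on $\mathcal K$. For a finite $\chi\ge\chi_Q(J_0)$, define
$$
\lambda=\left(\frac{\chi}{k(1-\sigma)}+\frac1{\omega_r}\right)^{-1},\qquad W_0=\max\Big\{J_0,\ \frac1\chi\max_{z\in\mathcal K}\|z-\theta^*\|_{P_0}^2\Big\}. \tag{9}
$$
If $P_0=H(\theta_0)$, then $W_0=J_0$.

**Theorem 1.** Let Assumption 1 hold and let $\sigma\in[0,1)$. Every solution of the average system exists for all $t\ge0$. If $\chi_Q(J_0)\le\chi<\infty$, then
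$$
J(t)\le W_0e^{-\lambda t}. \tag{10}
$$
If $\sigma>0$, then, whether or not $\chi_Q(J_0)$ is finite,
$$
\mathcal N(t)\le\frac{2(k+\omega_r)}{\sigma}\left((n+2)\,t+\frac n{\omega_r}\ln\Lambda\right). \tag{11}
$$

*Proof:* We first bound the output and then count the updates.

*A. Stability Analysis*

Integrating (4) gives
$$
P(t)=e^{-\omega_rt}P_0+\int_0^t\omega_re^{-\omega_r(t-s)}H(\theta(s))\,ds\ \succeq\ e^{-\omega_rt}P_0. \tag{12}
$$
By (7),
$$
\dot J=-k\,d^\top Pv\le-k(1-\sigma)\|d\|_P^2. \tag{13}
$$
So $J$ is nonincreasing, $\theta$ remains in $\mathcal K$, and $P\preceq\Lambda P_0$. There is no finite escape.

Let $W$ be the filtered output, defined by $\dot W=\omega_r(J-W)$ and $W(0)=W_0$. Monotonicity of $J$ gives $W\ge J$. It also lets us apply Definition 3 inside (12), with $x=\theta(s)$ and $z=\theta(t)$. This yields
$$
\|\theta(t)-\theta^*\|^2_{P(t)}\le\chi W(t).
$$
By convexity and the Cauchy–Schwarz inequality,
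$$
J\le G^\top(\theta-\theta^*)\le\|d\|_P\sqrt{\chi W}. \tag{14}
$$

While $J>0$, consider
$$
V=\frac{\chi}{k(1-\sigma)}\ln J+\frac1{\omega_r}\ln W.
$$
From (13) and (14),
$$
\dot V\le-\frac JW+\Big(\frac JW-1\Big)=-1.
$$
Hence $\lambda^{-1}\ln J(t)\le V(t)\le\lambda^{-1}\ln W_0-t$, which is (10).

*B. Number of Updates and Avoidance of Zeno Behavior*

Let $m=\operatorname{tr}(\Gamma H)$. Since $\frac d{dt}\ln\det P=\omega_r(m-n)$ and $P\preceq\Lambda P_0$,
$$
\int_0^tm\,ds\le nt+\frac n{\omega_r}\ln\Lambda. \tag{15}
$$

Consider one holding interval. If $v=0$, then $\theta=\theta^*$ and no further event occurs. Otherwise set $r=Pv-G=Pe$ and $\xi=\|r\|_\Gamma/\|v\|_P$. Then $\xi(t_j)=0$, and
$$
\dot r=\omega_r(H-P)v+kHv,\qquad \|\dot r\|_\Gamma\le\big(\omega_r+(k+\omega_r)m\big)\|v\|_P.
$$
The last bound uses $\|\Gamma^{1/2}H\Gamma^{1/2}\|\le m$. Since also $\dot\Gamma\preceq\omega_r\Gamma$ and $\dot P\succeq-\omega_rP$, we have, almost everywhere,
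$$
\dot\xi\le\omega_r\xi+\omega_r+(k+\omega_r)m.
$$

At the next event $\|e\|_P=\sigma\|d\|_P$, so $\xi\ge\sigma/(1+\sigma)\ge\sigma/2$. Integrating until $\xi$ first reaches $\sigma/2$ gives
$$
\frac\sigma2\le\int_{t_j}^{t_{j+1}}\Big(\tfrac32\omega_r+(k+\omega_r)m\Big)ds.
$$
Summing over the intervals and using (15) proves (11). In particular, events cannot accumulate. $\square$

**Corollary 1.** Given $\lambda>0$ and $p$, set $\omega_r=2\lambda$ and $k=6p^4\lambda/(1-\sigma)$. Under Assumption 1, the average system satisfies (10) on every polynomial of degree at most $p$, from every initial condition. On the maps of Proposition 1(c), every solution satisfies $J(t)=O(e^{-\lambda t})$.

*Proof:* The first claim is Theorem 1 with $\chi=3p^4$. For the second, Theorem 1 gives $J\to0$. Repeat Part A from a time at which $\chi_Q(J)\le3p^4$. $\square$

For comparison, gradient feedback on $Q=\theta^4$ gives only $J$ of order $t^{-2}$.

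The next theorem treats the dithered loop directly, without an averaging theorem for discontinuous systems.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\sigma\in(0,1)$ and $\chi_Q(J_0)\le\chi<\infty$. Fix $\varepsilon>0$, and choose $\eta,\beta,a,T>0$ sufficiently small, in this order. These choices may depend on $Q$, the initial data, the tuning and $\varepsilon$. Then the solution of (3)–(6) exists for all $t\ge0$ and satisfies
$$
0\le y(t)-Q^*\le W_0e^{-\lambda t}+\varepsilon.
$$
Moreover, (11) holds with $2\Lambda$ in place of $\Lambda$.

In particular, the update bound does not grow with the dither frequency.

*Proof:* Here $J$, $G$ and $H$ are evaluated at $\hat\theta$. Choose $\chi'>\chi$ and $\sigma'\in(\sigma,1)$ whose rate $\lambda'$ in (9) satisfies $W_0e^{-\lambda't}\le W_0e^{-\lambda t}+\varepsilon/2$ for all $t\ge0$. Let $\varepsilon'=\frac12\min\{\varepsilon,J_0\}$ and $D=\operatorname{diam}\mathcal K$. Take $\eta$ so that
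$$
3\eta I\preceq P_0,\qquad 3\eta D^2\le(\chi'-\chi)\varepsilon'.
$$
Consider the maximal interval, starting at $0$, on which
$$
\hat\theta\in\mathcal K,\qquad\|\hat G-G\|\le\beta\sqrt\eta/4,\qquad\|\hat H-H-2\eta I\|\le\eta. \tag{16}
$$
On this interval $H\preceq\hat H\preceq H+3\eta I$ and $\eta I\preceq P\preceq2\Lambda P_0$. Hence $\|\hat G-G\|_\Gamma\le\beta/4$.

*Output.* Rule (6) implies $\|v-d\|_P\le\sigma\|d\|_P+\frac32\beta$. When $J\ge\varepsilon'$, convexity gives $\|d\|_P\ge\varepsilon'/(D\sqrt{2\Lambda\|P_0\|})$. For small $\beta$, inequality (7) therefore holds with $\sigma'$ whenever $J\ge\varepsilon'$.

Thus $J$ decreases strictly until it reaches $\varepsilon'$, and it never exceeds $\varepsilon'$ afterwards. During the first phase, Part A applies with $\chi'$, by the choice of $\eta$. Consequently,
$$
J(t)\le\max\{W_0e^{-\lambda't},\varepsilon'\}\le W_0e^{-\lambda t}+\varepsilon/2.
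$$

*Updates.* On a holding interval, use $r=Pv-G-(\hat G-G)(t_j)$. Then
$$
r(t_j)=0,\qquad\dot r=\omega_r(\hat H-P)v+kHv,\qquad\|r-Pe\|_\Gamma\le\beta/2.
$$
If $v=0$, then $r\equiv0$ and no event occurs. Otherwise, at an event, (6) and the triangle inequality give $2\|e\|_P\ge\sigma\|v\|_P+\beta$. So again $\xi\ge\sigma/2$, and Part B applies with $m=\operatorname{tr}(\Gamma\hat H)$.

*Continuation.* Under (16), $\|v\|$ has a bound independent of $a$ and $T$. Let $q_t$ be the quadratic Taylor polynomial of $Q(\hat\theta(t)+\cdot)$ at $0$. Uniformly for $s\in[t-T,t]$,
$$
y(s)=q_t(S(s))+o(a^2)+O(T).
$$
By (1), both errors in (16) are $o(1)+O(T/a^2)$, where $o(1)$ refers to $a\to0$. For small $a$, and then small $T$, they are at most half their allowed size.

Moreover, $J$ decreases strictly on the boundary of $\mathcal K$, and events do not accumulate. The maximal interval is therefore $[0,\infty)$. Finally, $|y-Q(\hat\theta)|\le\varepsilon/2$ for small $a$. $\square$

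## 5 Sharpness of the Bounds

On maps with condition number $\kappa$, Theorem 1 guarantees no more than the gradient benchmark of Section 2.2. We now show that this is the true worst case.

**Definition 4.** The average system is *$\gamma$-slow at condition number $\kappa$* if there are $c>0$, $\theta_0\ne0$ and $P_0$, with $I\preceq P_0\preceq\kappa I$, such that the following holds. For every horizon $t_f$, some $C^\infty$ map with $\theta^*=0$ and $I\preceq H\preceq\kappa I$ on $\mathbb R^n$ gives
$$
J(t)\ge c\,J(0)\,e^{-\gamma t},\qquad 0\le t\le t_f.
$$

Since $c$ does not depend on $t_f$, no rate above $\gamma$ can then hold uniformly over these maps.

**Theorem 3.**

(i) Let $\sigma=0$ and $n\ge3$. There are absolute constants $C,\kappa_0$ such that, for all $k,\omega_r>0$ and $\kappa\ge\kappa_0$, the average system is $(Ck/\kappa)$-slow at condition number $\kappa$.

(ii) Let $0<\sigma\le1/3$, $n\ge2$ and $k,\omega_r>0$. For all $\kappa\ge\kappa_1(k,\omega_r,\sigma)$, the average system is $\big(8k/(\sigma^2\kappa)\big)$-slow at condition number $\kappa$.

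*Proof:* In each part we choose a base map $Q_0$ and a slow curve. Along the curve we add to $\nabla^2Q_0$ a matrix $B\succeq0$ that annihilates the tangent, chosen so that the curve solves the closed-loop equations. Lemma 1 in the Appendix realizes $B$ on any finite arc. It leaves unchanged the value and gradient on the arc, as well as the map near the origin.

Multiplying $Q$ and $P_0$ by a constant does not affect the motion, so only the ratio of the Hessian bounds matters. Additional coordinates are given quadratic costs and started at zero.

*A. Continuous Updates with a Slow Filter*

Identify $\mathbb R^2$ with $\mathbb C$, and let
$$
Q_0=\tfrac12|\theta|^2,\qquad\theta(t)=e^{(-\gamma+i\Omega)t},\qquad B=b\,\mathbf n\mathbf n^\top,
$$
where $\mathbf n$ is the unit normal. With $\psi=\arg\dot\theta$, the matrix $\mathbf n\mathbf n^\top$ acts as $x\mapsto\frac12(x-e^{2i\psi}\bar x)$. Since $\dot\psi=\Omega$, the solution of (4) that is bounded on $\mathbb R$ is
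$$
Px=x+\frac b2\Big(x-\frac{e^{2i\psi}\bar x}{1+2i\Omega/\omega_r}\Big).
$$
It is an average of past Hessians, so it obeys their bounds.

The equation $P\dot\theta=-k\theta$ becomes
$$
(-\gamma+i\Omega)\big(\omega_r+i(b+2)\Omega\big)=-k(\omega_r+2i\Omega).
$$
For $b>\omega_r/k$ it is solved by
$$
\gamma=\frac{\omega_r+2k}{b+2},\qquad\Omega^2=\frac{\omega_r(k-\gamma)}{b+2}.
$$
Lemma 1 gives a map with $\frac12I\preceq H\preceq(b+2)I$. Taking $\kappa=2(b+2)$, the output decays at the rate $4(\omega_r+2k)/\kappa$. This proves (i) whenever $\omega_r/k$ is below any given absolute constant.

*B. Continuous Updates with a Fast Filter*

It remains to treat $k/\omega_r$ below a small absolute constant. The trajectory will be a helix descending a shallow valley.

*Step 1: the cross-section.* Use polar coordinates $(r,\psi)$ on $\mathbb R^2$, with unit vectors $e_r,e_\psi$. Let
$$
\phi=r^2F(\psi),\qquad F=\tfrac12+\varepsilon f,\qquad f=\cos\psi+\sin2\psi.
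$$
In the frame $(e_r,e_\psi)$, the Hessian $A_\perp(\psi)$ of $\phi$ has diagonal entries $2F$ and $2F+F''$, and off-diagonal entry $F'$. Put
$$
h=\frac{F'}{2F+F''}=\varepsilon f'-\varepsilon^2f'(2f+f'')+\varepsilon^3f'(2f+f'')^2+O(\varepsilon^4).
$$
The first two terms have zero mean. The product $(2\cos2\psi-\sin\psi)(\cos\psi-2\sin2\psi)^2$ in the third has mean $3/2$. So $h$ has mean $\bar h>0$ for small $\varepsilon>0$.

To make $\phi$ smooth, multiply $\varepsilon r^2f$ by a fixed smooth function of $r/r_0$ that vanishes near $0$ and equals $1$ for $r\ge r_0$. Fix $\varepsilon$ so small that $\bar h>0$ and $\frac12I\preceq\nabla^2\phi\preceq2I$, uniformly in $r_0$. We take $r_0$ so small that the finite arc used below lies in $r>r_0$.

From now on, the polar angle $s$ is the curve parameter, and "periodic" means $2\pi$-periodic. Let $l>0$ be periodic with mean $1$ and $l'/l=\bar h-h$. Set $\zeta=-e_\psi/l$. Then $\zeta'=e_r/l+l'e_\psi/l^2$, and
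$$
\zeta'^\top A_\perp\zeta=-\bar h\,(2F+F'')/l^2<0.
$$
Consequently, the periodic matrix
$$
\Pi=\frac{A_\perp\zeta\zeta^\top A_\perp}{|\zeta'^\top A_\perp\zeta|}+I-\frac{\zeta'\zeta'^\top}{\|\zeta'\|^2}
$$
satisfies
$$
\Pi\succ0,\qquad\Pi\zeta'=-A_\perp\zeta. \tag{17}
$$

*Step 2: the helix.* For small $\mu,R>0$, let $Q_0=\frac\mu2\theta_1^2+\phi(\theta_2,\theta_3)$. With $x$ periodic and $x'=1-l$, define
$$
c(s)=e^{-\mu Rs}\big(\mu^{-1}+Rx,\ Re_r\big).
$$
Then $c'=-Re^{-\mu Rs}w$, $\nabla Q_0(c)=e^{-\mu Rs}g$ and $\nabla^2Q_0(c)=A$, where
$$
w=(l+\mu Rx,\ \mu Re_r-e_\psi),\qquad g=(1+\mu Rx,\ R(2Fe_r+F'e_\psi)),\qquad A=\operatorname{diag}(\mu,A_\perp).
$$
These three functions are periodic in $s$, and smooth in $(\mu,R)$ including at $(0,0)$. The curve is embedded, because its first coordinate has negative derivative.

For a constant $\alpha>0$, we seek periodic $z>0$ and $P\succ0$ such that
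$$
Pw=zg,\qquad B:=P+\frac\alpha zP'-A\succeq0,\qquad Bw=0. \tag{18}
$$
Given (18), take $R=k/(\alpha\omega_r)$ and $\dot s=\alpha\omega_r/z$. Then $\theta=c(s)$ satisfies $\dot\theta=-kP^{-1}\nabla Q_0$ and $\dot P=\omega_r(A+B-P)$. These are the closed-loop equations.

By differentiating $Pw=zg$, we see that the two equalities in (18) are equivalent to
$$
Pw=zg,\qquad Pw'=p:=(zg)'+\frac z\alpha(zg-Aw). \tag{19}
$$
A symmetric $P$ requires $w^\top p=zg^\top w'$. This condition is the linear equation
$$
\alpha\,(1/z)'=1-\varrho/z,\qquad\varrho=\frac{w^\top Aw+\alpha(g^\top w'-g'^\top w)}{g^\top w}. \tag{20}
$$
When $\varrho>0$, it has the positive periodic solution
$$
\frac1{z(s)}=\int_0^\infty\exp\Big(-\int_0^u\varrho(s-\alpha u')\,du'\Big)du,
$$
which depends smoothly on $(s,\mu,R)$.

*Step 3: the case $\mu=R=0$.* Here $g=e_1$, $w=l(1,\zeta)$ and $\varrho=l\,\zeta^\top A_\perp\zeta+\alpha l'/l$. As $\alpha\to0$, the formula above gives $z\to l\,\zeta^\top A_\perp\zeta>0$ uniformly. Equation (20) then gives $\alpha z'\to0$ uniformly.

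With the $2\times3$ matrix $L=[-\zeta\ \ I]$, define
$$
P^\circ=\frac zl\,e_1e_1^\top+\frac z\alpha L^\top\Pi L\succ0.
$$
We have $Lw=0$ and $Lw'=l\zeta'$. Hence $P^\circ w=ze_1$. By (17) and (20),
$$
P^\circ w'=\frac z\alpha\big(\varrho,\ -lA_\perp\zeta\big)=p.
$$
So (19) holds, and the corresponding matrix $B^\circ$ annihilates $w$. It therefore equals $L^\top\Sigma L$, where $\Sigma$ is its lower $2\times2$ block:
$$
\Sigma=\frac z\alpha\Pi+\frac{(z\Pi)'}z-A_\perp.
$$
Since $\alpha\Sigma-z\Pi\to0$ uniformly, we can fix an absolute $\alpha$ for which $\varrho>0$ and $\Sigma\succ0$. Then $B^\circ$ has two positive eigenvalues.

*Step 4: small $\mu$ and $R$.* Keep $P^\circ$ fixed, and let $z$ solve (20). The matrix $U=[w\ \ w']$ has rank two. Put $U^+=(U^\top U)^{-1}U^\top$ and $Y=[zg\ \ p]-P^\circ U$. By (20), $U^\top Y$ is symmetric. Therefore
$$
P=P^\circ+YU^++(YU^+)^\top-(U^+)^\top U^\top YU^+
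$$
is symmetric and solves (19).

As $(\mu,R)\to0$, we have $Y\to0$ in $C^1$. So $P\to P^\circ$ in $C^1$, and $B\to B^\circ$ uniformly. For $\mu$ and $R$ below absolute constants, it follows that $P\succ0$ and that $B$ has two positive eigenvalues. The third is zero, because $Bw=0$. This proves (18), with absolute bounds on $\|B\|$ and $1/z$.

*Step 5: the rate.* Lemma 1 gives a map with $\frac\mu2I\preceq H\preceq C_1I$, where $C_1$ is absolute. The periodic matrix $P$ is an average of past values of $A+B$, so it obeys the same bounds. Choose $\mu=2C_1/\kappa$.

Along the helix, $J$ equals $e^{-2\mu Rs}$ times a positive periodic function. Starting from $s=0$, we have $Rs\le kt/\min z$. The decay rate is thus at most $2\mu k/\min z\le Ck/\kappa$. Together with Part A, this proves (i).

*C. Event-Triggered Updates*

We construct a self-similar polygon for $Q_0=\frac12\|\theta\|^2$ on $\mathbb R^2$. For small $\epsilon>0$, its first edge is
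$$
\theta(t)=(\epsilon x(t),1),\quad x(t)=x_0-kst,\quad v=(\epsilon s,0),\quad H=\operatorname{diag}(1,\epsilon^{-2}),\quad0\le t\le\tau.
$$
Let $\mathcal R$ be the rotation by the angle $\epsilon\varphi$. We require
$$
P(\tau)=\mathcal RP(0)\mathcal R^\top,\qquad P(0)v=\theta(0),\qquad\theta(\tau)=q\mathcal R\theta(0) \tag{21}
$$
for some $q>0$, with the first event at $\tau$. Repeated application of $q\mathcal R$ then generates a solution.

*Step 1: closing the polygon.* Let $D=\operatorname{diag}(1,\epsilon)$. Rescale $P$, $G$ and $v$ to $DPD$, $DG/\epsilon=(x,1)$ and $D^{-1}v/\epsilon=(s,0)$. This preserves the trigger and turns $H$ into $I$. The rotation becomes $\tilde{\mathcal R}=D^{-1}\mathcal RD$, which extends smoothly to $\left(\begin{smallmatrix}1&0\\\varphi&1\end{smallmatrix}\right)$ at $\epsilon=0$.

Write $E_t=e^{-\omega_rt}$ and $E=E_\tau$. In the scaled variables, $P(t)=I+E_t(X-I)$ with $X=P(0)$. The first condition in (21) is solved by
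$$
X=(1-E)\sum_{j\ge1}E^{j-1}(\tilde{\mathcal R}^j)^\top\tilde{\mathcal R}^j,
$$
which is smooth in $(\epsilon,\varphi,\tau)$. The second condition gives $s=1/X_{12}$ and $x_0=sX_{11}$. The third reads
$$
\epsilon^{-1}\big(\arctan\epsilon x_0-\arctan\epsilon x(\tau)\big)=\varphi. \tag{22}
$$

At $\epsilon=0$, summing the series gives $s=(1-E)/\varphi$ and
$$
P(t)=\begin{pmatrix}1+E_t(1+E)/s^2&E_t/s\\E_t/s&1\end{pmatrix}.
$$
Equation (22) becomes $k\tau(1-E)/\varphi=\varphi$. It has a simple positive root, at which $s^2=(1-E)/(k\tau)$.

*Step 2: locating the event.* Events occur when
$$
\Phi=\sigma^2\|d\|_P^2-\|v-d\|_P^2=2G^\top v-\|v\|_P^2-(1-\sigma^2)\|G\|_\Gamma^2
$$
becomes negative. Still at $\epsilon=0$, put
$$
m=s^2+E,\qquad\Delta=1-(1-E)t/\tau-E_t\ge0.
$$
Then $sx=m+E_t+\Delta>0$, and substitution gives
$$
\Phi=1+m-(1-E)^2+(E_t-E)(1-E)+2\Delta-(1-\sigma^2)\Big[1+\frac{(m+\Delta)^2}{m+(E_t-E)(1-E_t)}\Big].
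$$

In particular, $\Phi(\tau)=\sigma^2(1+m)-(1-E)^2$. As a function of $\tau$, this has negative derivative, is positive near $0$, and tends to $\sigma^2-1<0$. Take $\tau$ to be its root. The bracket is at most $1+m+2\Delta+\Delta^2/m$, so
$$
\Phi\ge(E_t-E)(1-E)+\Delta\,(2\sigma^2-\Delta/m). \tag{23}
$$

We claim that $\Delta\le2\sigma^2m$, where $2\sigma^2m=(1-E)^2\frac{2m}{1+m}$. With $u=t/\tau$, the geometric–harmonic mean inequality gives $E^u\ge E/(u+(1-u)E)$. Hence
$$
\Delta\le\frac{u(1-u)(1-E)^2}{u+(1-u)E}\le(1-E)^2\min\Big\{1,\frac1{4E}\Big\}.
$$
This proves the claim if $m\ge1$. If $m<1$, then $(1-E)^2<2\sigma^2<\frac14$. So $m>E>\frac12$, and $\frac1{4E}<\frac12<\frac{2m}{1+m}$, which again proves the claim.

By (23), $\Phi>0$ on $[0,\tau)$ and $\dot\Phi(\tau)<0$. The roots $\varphi$ and $\tau$ are both simple. By the implicit function theorem, (21), the equation $\Phi(\tau)=0$ and these strict inequalities persist for all small $\epsilon>0$.

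*Step 3: the vertices.* Fix such an $\epsilon$ and return to the original variables. Replace the added stiffness by $B=\operatorname{diag}(0,(\epsilon^{-2}-1)h(t))$. Here $h$ is smooth and compactly supported in $(0,\tau)$, and is taken from a sequence with
$$
0\le h\le1+o(1),\qquad\|h-1\|_{L^1}=o(1),\qquad\int_0^\tau e^{\omega_rt}(h-1)\,dt=0.
$$
Then $P(\tau)$ and $\Phi(\tau)$ are unchanged, while $P$ and $\Phi$ change uniformly by $o(1)$.

At a fixed state, $\dot\Phi$ is nondecreasing in $h$, because $\partial\Phi/\partial P_{22}=(1-\sigma^2)d_2^2\ge0$. So $\dot\Phi$ stays negative on a fixed interval ending at $\tau$. Far enough along the sequence, the first event still occurs exactly at $\tau$.

*Step 4: the rate.* Since $x>0$, the norm $\|\theta\|$ decreases strictly, and the polygon does not intersect itself. Apply Lemma 1 to the finitely many edges needed to cover $[0,t_f]$, in disjoint neighborhoods that avoid the other edges. We obtain $\frac12I\preceq H\preceq2\epsilon^{-2}I$. The matrix $P_0$ is an average of rotations of $\operatorname{diag}(1,\epsilon^{-2})$, so it obeys these bounds too. Take $\kappa=4\epsilon^{-2}$.

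Each edge multiplies $J$ by $q^2$, and
$$
-\ln q^2\le\epsilon^2\big(x_0^2-x(\tau)^2\big)\le2\epsilon^2k\tau\,sx_0.
$$
As $\epsilon\to0$, we have $sx_0\to1+m=(1-E)^2/\sigma^2<\sigma^{-2}$. The decay rate is therefore at most $8k/(\sigma^2\kappa)$, which proves (ii). $\square$

In Part C, each update reduces $J$ only by a fraction $O(1/\kappa)$. For a fixed tuning, halving the output error thus takes $\Omega(\kappa)$ updates.

The term $1/\omega_r$ in (9) and the factor $n$ in (11) are also needed.

**Proposition 2.** Consider the average system with $P_0=I$.

(a) For $Q=\theta_1^4+\sum_{i>1}\theta_i^2$ and $\theta_0=e_1$, one has $J(t)\ge ce^{-2\omega_rt}$ for some $c>0$.

(b) Let $Q=\sum_{i=1}^n\big[(\theta_i-\theta_{i+1})^4-4(\theta_i-\theta_{i+1})\big]$, with $\theta_{n+1}=0$, and start at the origin. For any choice of update times, halving $J$ takes at least $n/2-1$ updates.

*Proof:* In (a), the motion stays on the first axis. There $P_{11}\ge e^{-\omega_rt}$ and $|v_1|\le2|d_1|$. Hence $\frac d{dt}\theta_1^{-2}\le16ke^{\omega_rt}$, and integration gives the claim.

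In (b), suppose that the trajectory so far involves only the first $j$ coordinates. Then all past gradients and Hessians involve only the first $j+1$, and by (12) so does $\Gamma G$. By induction, at most $\mathcal N(t)+1$ coordinates are nonzero at time $t$. Each summand has minimum $-3$. Thus $J_0=3n$ and $J(t)\ge3(n-\mathcal N(t)-1)$. $\square$

**Corollary 2.** Let $\sigma=0$ and $n\ge3$, and let $\chi$ exceed a sufficiently large absolute constant. Consider all maps satisfying Assumption 1 with $\chi_Q\le\chi$. Let $\lambda^*$ be the supremum of the rates $\gamma$ for which the average system obeys $J(t)\le C_\gamma W_0e^{-\gamma t}$, uniformly over these maps and all initial data. Then, for all $k,\omega_r>0$ and an absolute constant $C'$,
$$
\tfrac12\min\{k/\chi,\ \omega_r\}\le\lambda^*\le C'\min\{k/\chi,\ \omega_r\}.
$$

*Proof:* The lower bound is Theorem 1. For the upper bound, use Theorem 3(i) with $\kappa=\chi/2$, for which $W_0=J_0$, and Proposition 2(a). Proposition 1 shows that these maps are admissible. $\square$

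## 6 Illustrative Example

The maps of Theorem 3 are built around one trajectory. The lag also slows the loop on Rosenbrock's valley [18], even when the filter is initialized exactly. Let
$$
Q=\tfrac12x^2+\tfrac b2r^2,\qquad x=\theta_1,\qquad r=\tfrac12x^2-\theta_2,\qquad b\ge1.
$$
This quartic is not convex, but its Hessian is positive definite where $r\ge0$. Start at $x=1$, $r=0$, with $P_0=H(\theta_0)$.

The ideal Newton flow reaches $x=\frac12$ at time $(\ln2)/k$, for every $b$. We show that system (2) needs a time $t$ satisfying
$$
\Theta:=t+\frac{\ln3b}{\omega_r}\ \ge\ \frac15\Big(\frac b{k\omega_r^2}\Big)^{1/3}. \tag{24}
$$

Let $\dot{\bar x}=\omega_r(x-\bar x)$ with $\bar x(0)=1$, and put $m=\bar x-x$. Then $P=De_1e_1^\top+b(\bar x,-1)(\bar x,-1)^\top$, where $D(0)=1$, and (2) becomes
$$
\dot m=-\omega_rm+k\frac{x-brm}D,\qquad\dot r=-kr+km\frac{x-brm}D,\qquad\dot D=\omega_r(1+br+bm^2-D).
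$$
While $x\ge\frac12$, these equations give $m\ge0$, $r\ge0$ and $D\ge1$, in that order. Since $Q$ decreases, $x$, $m$ and $r$ are at most $1$, and so $D\le3b$.

Integrating $\dot D/D$ gives $\int_0^tm^2/D\le\Theta/b$. Multiplying the first equation by $m^2$ then gives
$$
\tfrac13m^3+\omega_r\int_0^tm^3\le k\Theta/b.
$$
By Hölder's inequality and $\omega_r\Theta\ge1$,
$$
1-x=m+\omega_r\int_0^tm\le\big(3^{1/3}+(\omega_rt)^{2/3}\big)\Big(\frac{k\Theta}b\Big)^{1/3}\le\frac52\,\Theta\Big(\frac{k\omega_r^2}b\Big)^{1/3}.
$$
Setting $x=\frac12$ proves (24). The cause is the term $bm^2$: averaging the rotating stiff direction creates a spurious stiffness along the valley.

## 7 Conclusions

On convex maps with a unique minimizer, the global rate of the average Riccati-based Newton loop is governed by the curvature ratio. The rate can be assigned on all such polynomials of a given degree, including those with a singular Hessian. Triggering in the metric of the filter preserves this rate up to the factor $1-\sigma$, with a map-independent bound on the long-run update frequency. Over all smooth strongly convex maps with three or more inputs, however, the worst case of the continuous-time loop has the same order as that of gradient feedback, however fast the filter is.

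Two questions remain open. We have not determined the best dependence on the polynomial degree. We also do not know whether, with two inputs and continuous updates, a bandwidth of order $\kappa k$ restores the assigned rate.

## Appendix: Prescribing the Hessian along a Curve

**Lemma 1.** Let $c$ be a smooth embedding of an open interval into $\mathbb R^n$. Let $B(s)$ be smooth, symmetric and compactly supported, with $0\preceq B\preceq bI$ and $Bc'=0$. Fix $\delta>0$ and a neighborhood $\mathcal U$ of $c(\operatorname{supp}B)$. Then there is $\Psi\in C^\infty(\mathbb R^n)$, supported in $\mathcal U$, such that
$$
\Psi(c)=0,\qquad\nabla\Psi(c)=0,\qquad\nabla^2\Psi(c)=B,
$$
and $-\delta I\preceq\nabla^2\Psi\preceq(b+\delta)I$ everywhere.

*Proof:* Near a compact subarc, write $x=c(s)+\nu$, with $\nu$ normal to the curve. Both $s$ and $\nu$ are smooth functions of $x$. Put $\rho=\|\nu\|$ and $q=\frac12\nu^\top B(s)\nu$.

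On the curve, the derivative of $\nu$ is the normal projection. Since $Bc'=0$,
$$
q=O(\rho^2),\qquad\nabla q=O(\rho),\qquad\nabla^2q=B(s)+O(\rho).
$$

We use the standard logarithmic cutoff. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\ell\ge1$, set
$$
\Psi=q\,\vartheta\big(\ell^{-1}\ln(\rho/\rho_0)\big),
$$
extended by zero outside the tube. The cutoff equals $1$ near the curve. Its gradient is $O(1/(\ell\rho))$ and its Hessian is $O(1/(\ell\rho^2))$. Therefore
$$
\nabla^2\Psi=\vartheta B(s)+O(\rho_0)+O(1/\ell).
$$
It remains to take $\rho_0$ small and $\ell$ large. $\square$

In Parts A and B of Theorem 3, the matrix $B$ is first multiplied by a cutoff in the curve parameter that equals $1$ on the required arc.
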